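# Necessary and Sufficient Conditions for the Asymptotic Normality of Expected Conditional Characteristic Function-based Independence Statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ke and Yin (2020) proved that a density-weighted estimator of their independence criterion is asymptotically normal under independence. They required the conditioning vector $Y\in\mathbb R^q$ to have a bounded smooth density, and the bandwidth to satisfy $h\to0$ and $nh^q\to\infty$. We give one explicit condition that is necessary and sufficient for asymptotic normality, for every nondegenerate law of $Y$ and every sequence $h\to0$. With the usual bandwidths, the original limit holds if and only if $Y$ has a density in $L^4$ and the centered reproducing kernel is square integrable. For such densities, normality persists with a corrected variance exactly when $n^3h^{2q}\to\infty$. For $Y\sim\chi^2_1$ it fails for every sequence $h\to0$. We also show that the unweighted estimator is consistent without smoothness assumptions, and that its studentized version is asymptotically normal under independence if and only if $Y$ has infinite support.

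**KEYWORDS:** Degenerate U-statistic; Independence; Reproducing kernel Hilbert space; Small bandwidth; Small-ball probability.

## 1. Introduction

Many tests of independence compare the conditional law of $X$ given $Y$ with the marginal law of $X$. The comparison makes sense for any $Y$, but the conditional law is usually estimated by smoothing. The limit theory then assumes a regular density, which is unavailable when $Y$ has atoms, lies on a lower-dimensional set, or piles up near a boundary.

Ke and Yin (2020) introduced the expected conditional characteristic function-based independence criterion (ECCFIC). Their main result for continuous $Y$, Theorem 9, concerns a density-weighted U-statistic $\Gamma_n^U$ of order five. It states that $nh^{q/2}\Gamma_n^U$ is asymptotically normal under independence. It assumes a bounded smooth density, $h\to0$, $nh^q\to\infty$, and $EK^2(X,X)<\infty$ for the reproducing kernel $K$. They give no limit theorem for the unweighted estimator, their formula (11), which is the default in their simulations.

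Kernel-weighted U-statistics are commonly treated with the theorems of Hall (1984) and de Jong (1987). Robins et al. (2016) obtained normality by conditioning on a binning of the sample. Cattaneo, Crump, and Jansson (2014), Li and Yuan (2024), and Imai and Koike (2025) allowed smaller bandwidths for statistics built on densities. The closest work is Kankanala and Zinde-Walsh (2024), from whom we take the idea of replacing the density by small-ball probabilities. For the second-order statistic of Zheng (1996), with $nh^q\to\infty$, they gave sufficient conditions that cover bounded densities and many singular laws.

There is related work on dependence coefficients. Deb, Ghosal, and Sen (2020) estimated normalized ECCFIC with geometric graphs of at most polylogarithmic degree, and proved a null central limit theorem without a density. Azadkia and Dette (2026) proved one for a rank-based kernel estimator of Chatterjee's coefficient with continuous marginals. These results concern other estimators and give sufficient conditions.

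In this article, we determine when the estimators of Ke and Yin are asymptotically normal. Theorem 1 gives a necessary and sufficient condition for $\Gamma_n^U$. Theorem 2 contains their Theorem 9, extends it to small bandwidths, and shows that the remaining density and moment assumptions cannot be weakened. Theorem 3 treats the unweighted estimator. Theorem 4 shows that, for errors independent of the regressors, one small-ball assumption of Kankanala and Zinde-Walsh is necessary and the other is redundant. To our knowledge, these characterizations are new.

Section 2 recalls the measure and defines a concentration index. Section 3 states the main results, and Section 4 extends them to second-order statistics. Examples and a discussion follow in Sections 5 and 6. The Appendix contains the proofs.

## 2. ECCFIC and a Concentration Index

### 2.1. The Measure and Its Centered Kernel

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid copies of $(X,Y)$, where $Y\in\mathbb R^q$ has law $\mu$. Write $H_0$ for the hypothesis that $X$ and $Y$ are independent. For a measurable positive-definite kernel $K$ with a separable reproducing kernel Hilbert space, ECCFIC is

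$$\mathcal H_K^2(X|Y)=E\big\|E\{K(\cdot,X)\mid Y\}-EK(\cdot,X)\big\|^2 .$$

If $K$ is characteristic, it vanishes exactly under $H_0$.

Write $K_{ij}=K(X_i,X_j)$ and assume $E|K_{12}|<\infty$. The doubly centered kernel is

$$k(x,x')=K(x,x')-EK(x,X)-EK(X,x')+EK_{12}.$$

Put $k_{ij}=k(X_i,X_j)$ and $\tau^2=Ek_{12}^2$. We exclude the trivial case $\tau=0$. The condition $\tau<\infty$ already follows from $EK(X,X)<\infty$. When it holds, $\lambda_1,\lambda_2,\dots$ denote the eigenvalues of $k$ on $L^2(P_X)$, so that $\sum_l\lambda_l^2=\tau^2$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$. We write $(n)_r=n(n-1)\cdots(n-r+1)$. A ratio with zero denominator is set to zero.

### 2.2. The Concentration Index

Partition $\mathbb R^q$ into the *cubes* $h(z+[0,1)^q)$, $z\in\mathbb Z^q$, and let $p_z$ be their probabilities under $\mu$.

**Definition 1.** Let $\Sigma_r=\sum_z(np_z)^r$, $V_n=\Sigma_3+\Sigma_4$ and $M_n=n\max_zp_z$. The concentration index is

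$$\rho_n=\frac{(1+M_n)^4}{V_n}.$$

For $h\le1$, a fixed ball of positive probability meets $O(h^{-q})$ cubes. Hölder's inequality and $\Sigma_1=n$ therefore give

$$\Sigma_r\ge c\,n^rh^{(r-1)q},\qquad M_n^4\le V_n\le n(1+M_n)^3. \tag{1}$$

If $h\to0$ and $nh^q\to\infty$, then $M_n\to\infty$ and $\Sigma_3\le n^{1/3}\Sigma_4^{2/3}=o(\Sigma_4)$. In that case

$$\rho_n\sim \max_zp_z^4\Big/\sum_zp_z^4 . \tag{2}$$

## 3. Empirical Estimators and Asymptotic Properties

We use two conditions on the Borel smoothing kernel $G:\mathbb R^q\to\mathbb R$.

**(A1)** $\sum_{z\in\mathbb Z^q}\sup_{u\in z+[0,1]^q}|G(u)|<\infty$.

**(A2)** There are $\beta>0$ and an integer $\ell\ge1$ such that $G(u)\ge\beta$ whenever $|u|_\infty\le1/\ell$.

Condition (A1) follows from condition (C1) of Ke and Yin. Condition (A2) holds if $G$ is continuous and positive at the origin. The kernel may change sign and may have unbounded support.

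### 3.1. The Density-Weighted Estimator

Let $g_{ij}=G((Y_i-Y_j)/h)$ for $i\ne j$, and let $g_{ii}=0$. With $d_{abij}=K_{ab}-K_{ai}-K_{bj}+K_{ij}$, formula (15) of Ke and Yin is

$$\Gamma_n^U=\frac1{(n)_5h^{2q}}\sum_{t,a,b,i,j\ \mathrm{distinct}}g_{ta}g_{tb}\,d_{abij}.$$

Define symmetric matrices $A$ and $W$ with zero diagonal by

$$A_{ij}=\sum_tg_{ti}g_{tj},\qquad W_{ij}=A_{ij}-\frac{R_{ij}+R_{ji}}{n-3}+\frac{R'_{ij}}{(n-3)(n-4)}\qquad(i\neq j).$$

Here $R_{ij}=\sum_{t,b}g_{ti}g_{tb}$ and $R'_{ij}=\sum_{t,a,b}g_{ta}g_{tb}$, with both sums over distinct indices outside $\{i,j\}$. Replacing $K$ by $k$ leaves $d_{abij}$ unchanged. Collecting terms gives

$$(n)_3h^{2q}\,\Gamma_n^U=Q(W),\qquad\text{where}\quad Q(B)=\sum_{i\ne j}B_{ij}k_{ij}. \tag{3}$$

Under $H_0$, the variance of $Q(W)$ given the $Y_i$ is $2\tau^2\|W\|_F^2$. Also $Ed_{1234}^2=4\tau^2$ when $\tau<\infty$. We therefore studentize by

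$$T_n=\frac{(n)_3h^{2q}\,\Gamma_n^U}{\sqrt2\,\hat\tau\,\|W\|_F},\qquad \hat\tau^2=\frac1{4(n)_4}\sum_{a,b,i,j\ \mathrm{distinct}}d_{abij}^2 .$$

The strong law for U-statistics gives $\hat\tau\to\tau$.

**Theorem 1 (Asymptotic Null Distribution).** *Assume $H_0$, (A1), (A2), $\tau<\infty$ and $h\to0$. Let $\mu$ be any law other than a point mass.*

1. *We have*
$$\Gamma_n^U\big/\sqrt{\operatorname{var}\Gamma_n^U}\xrightarrow{d}N(0,1)\quad\text{if and only if}\quad\rho_n\to0 .$$
*In that case also $T_n\xrightarrow{d}N(0,1)$.*

2. *Suppose $V_n\to\infty$, which holds whenever $n^3h^{2q}\to\infty$. Let $\nu_j$ be the eigenvalues of $W/\|W\|_F$, let $Z_{lj}$ be iid $N(0,1)$ and independent of the data, and put*
$$T_n^*=\frac1{\sqrt2\,\tau}\sum_{l,j}\lambda_l\nu_j(Z_{lj}^2-1).$$
*Then $Ee^{iuT_n}-Ee^{iuT_n^*}\to0$ for every $u$. If $\rho_n\not\to0$, neither $T_n$ nor any sequence $a_n\Gamma_n^U+b_n$ with nonrandom $a_n,b_n$ has a nondegenerate normal limit.*

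Normality can thus fail in two ways. Either one cube carries a fixed share of the variance, or there are too few close triples of observations. The next result concerns the original normalization.

**Theorem 2 (Exact Conditions for the Rate $nh^{q/2}$).** *Assume $H_0$, (A1), $\int G^2>0$, $h\to0$ and $n^3h^{2q}\to\infty$.*

1. *If $\tau<\infty$ and $Y$ has a density $f\in L^4(\mathbb R^q)$, then $T_n\xrightarrow{d}N(0,1)$ and*
$$\left\{2\tau^2\left(\frac{\kappa_4}{n^2h^q}+\frac{\kappa_3}{n^3h^{2q}}\right)\right\}^{-1/2}\Gamma_n^U\xrightarrow{d}N(0,1),$$
*where*
$$\kappa_4=\int\Big\{\int G(w)G(w-x)\,dw\Big\}^2dx\int f^4,\qquad \kappa_3=\Big(\int G^2\Big)^2\int f^3 .$$

2. *Suppose (A2) holds and $\mu$ is not a point mass. Then $nh^{q/2}\Gamma_n^U$ is bounded in probability if and only if $\tau<\infty$, $Y$ has a density in $L^4$, and $\liminf nh^q>0$.*

When $nh^q\to\infty$, part 1 gives $nh^{q/2}\Gamma_n^U\xrightarrow{d}N(0,2\tau^2\kappa_4)$. This is the conclusion of Theorem 9 of Ke and Yin, whose hypotheses imply ours. The bandwidth condition is also sharp. If $f\in L^4$ and $n^3h^{2q}$ is bounded along a subsequence, then so is $V_n$, and Theorem 1 rules out normality under (A2).

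### 3.2. The Unweighted Estimator

Suppose $G\ge0$. Let $S$ be the smoothing matrix, diagonal included, with entries

$$S_{ti}=\frac{G((Y_t-Y_i)/h)}{\sum_{j=1}^nG((Y_t-Y_j)/h)}.$$

Put $H=I-n^{-1}\mathbf 1\mathbf 1^T$ and $\mathbf K=(K_{ij})$. Formula (11) of Ke and Yin is $\Gamma_n=n^{-1}\operatorname{tr}(\mathbf KHS^TSH)$. Define

$$\gamma_n=\frac{\operatorname{tr}(HS^TSH)}{n-1},\qquad D=HS^TSH-\gamma_nH,$$

$$\widetilde T_n=\frac{n\Gamma_n-\gamma_n\operatorname{tr}(\mathbf KH)}{\big(2\hat\tau^2\sum_{i\ne j}D_{ij}^2+\hat\varsigma^2\sum_iD_{ii}^2\big)^{1/2}},$$

where $\hat\varsigma^2$ is the sample variance of the numbers $K_{ii}-2n^{-1}\sum_jK_{ij}$.

**Theorem 3 (Null Distribution and Consistency).** *Assume $G\ge0$, (A1), (A2) and $EK^2(X,X)<\infty$. The bandwidth may depend on $Y_1,\dots,Y_n$, provided that $h\to0$ and $nh^q\to\infty$ in probability.*

1. *Under $H_0$, $\widetilde T_n\xrightarrow{d}N(0,1)$ if and only if the support of $\mu$ is infinite. If the support has $L$ points, $2\le L<\infty$, then*
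$$\widetilde T_n\xrightarrow{d}\frac{1}{\tau\sqrt{2(L-1)}}\sum_l\lambda_l\{\chi^2_{L-1,l}-(L-1)\},$$
*where the $\chi^2_{L-1,l}$ are independent chi-squared variables with $L-1$ degrees of freedom.*

2. *For every joint law, $\Gamma_n\xrightarrow{P}\mathcal H_K^2(X|Y)$. If this limit is positive, then $\widetilde T_n\xrightarrow{P}\infty$.*

For a characteristic $K$ and any $Y$ with infinite support, comparing $\widetilde T_n$ with an upper normal quantile therefore gives a test of asymptotically exact level that is consistent against every dependent law. The finite-support limit is a standardized form of the kernel ANOVA limit in Theorem 7 of Ke and Yin. Part 2 adapts the universal consistency arguments of Stone (1977) and Devroye and Krzyżak (1989).

## 4. An Extension to Second-Order Statistics

Let $U_n=\sum_{i\ne j}g_{ij}k_{ij}$.

**Theorem 4.** *Assume $H_0$, (A1), (A2), $\tau<\infty$ and $h\to0$, and let $G$ be even. For every $\mu$, $U_n/\sqrt{\operatorname{var}U_n}\xrightarrow{d}N(0,1)$ if and only if $(1+M_n)^2/\Sigma_2\to0$.*

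For $K(x,x')=xx'$ and $EX=0$, this is the statistic of Kankanala and Zinde-Walsh (2024, Theorem 3.8), with errors independent of the regressors. Let $\pi_h(y)=P(|Y-y|_\infty\le h)$. For atomless $\mu$, their Assumption 4 requires:

- (i) $E\pi_h(Y)=O(E\pi_{\varepsilon h}(Y))$ for some $\varepsilon\in(0,1)$;
- (ii) $E\pi_h^3(Y)/\{E\pi_h(Y)\}^2\to0$.

We have $E\pi_h^{r-1}(Y)\asymp\sum_zp_z^r$. The lower bound holds because the ball around $Y$ contains the cube of $Y$, and the upper bound is Lemma 1 below. Since halving the side of the cubes changes $\sum_zp_z^2$ by a bounded factor, (i) always holds. Condition (ii) is equivalent to $\max_zp_z^2/\sum_zp_z^2\to0$. By (1) and Theorem 4, it is necessary and sufficient along any bandwidth sequence with $n^2h^q\to\infty$. Only a second moment of the errors is needed. Their theorem also allows heteroscedastic errors, which we do not treat.

## 5. Examples

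The kernels in these examples satisfy the assumptions of Theorems 1 and 3, and $H_0$ holds.

*Example 1.* Let $Y$ have the gamma law with shape $s$ and unit scale, so that $p_z\asymp h^s(z+1)^{s-1}e^{-zh}$ for $z\ge0$. Suppose $nh\to\infty$. If $s>3/4$, the density is in $L^4$. If $s=3/4$, then (2) gives $\rho_n\asymp1/\log(1/h)$, so $T_n$ is asymptotically normal although $nh^{1/2}\Gamma_n^U$ is not bounded in probability. If $s<3/4$, then $\rho_n\asymp1$ and normality fails.

For $s=1/2$ we have $V_n\asymp M_n^3+M_n^4$, so $\rho_n\ge c$ for every sequence $h\to0$. The same calculation applies to $\chi_1^2$. It also applies to the law of the response in Example 5 of Ke and Yin, whose density has an inverse square-root singularity. Their permutation tests remain valid.

*Example 2.* Suppose $\mu$ has compact support on which $\pi_h(y)\asymp h^d$ uniformly, for some $d>0$. Examples are the uniform law on a sphere and the Cantor law. Then $M_n\asymp nh^d$ and $V_n\asymp n^3h^{2d}+n^4h^{3d}$. The standardized $\Gamma_n^U$ is asymptotically normal exactly when $n^3h^{2d}\to\infty$.

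*Example 3.* Let $Y$ be a zero-inflated continuous variable. By (1), $\rho_n\ge M_n/n\ge c$, so the standardized $\Gamma_n^U$ is not asymptotically normal for any $h\to0$. In contrast, $\widetilde T_n\xrightarrow{d}N(0,1)$ whenever $nh\to\infty$.

## 6. Discussion

Weighting by the squared density removes a random denominator, but it lets the most crowded region of the sample dominate the statistic. The index $\rho_n$ identifies when this destroys normality. Keeping the denominator bounds the operator norm of the smoother, which is why the unweighted estimator needs no regularity of $Y$.

Our results concern a fixed law in a fixed dimension, and they give neither rates of convergence nor local power. The converse for the studentized $T_n$ is proved only when $V_n\to\infty$. The converse in Theorem 1(1) has no such restriction.

## Appendix: Proofs

We drop the subscript $n$ from $M_n$, $V_n$ and $\rho_n$. For a matrix $B$, put $\iota(B)=\max_i\sum_jB_{ij}^2$, so that $\iota(B)\le\|B\|_{op}^2$.

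Under (A2), divide each cube into $\ell^q$ *cells* of side $h/\ell$, and let $\tilde p_z$ be their probabilities. Then $\sum_z\tilde p_z^r\asymp\sum_zp_z^r$ and $n\max_z\tilde p_z\asymp M$. Any two points $y,y'$ of one cell satisfy $G((y-y')/h)\ge\beta$.

### A.1. Three Lemmas

**Lemma 1.** *Assume (A1). For every connected directed multigraph on $\{1,\dots,r\}$ without loops,*

$$E\prod_{\text{edges }(i,j)}|g_{ij}|\le C\sum_zp_z^r,$$

*where $C$ depends only on $G$ and the graph. Moreover, $\sup_yE|G((Y-y)/h)|\le CM/n$.*

*Proof.* By (A1), there is a summable even function $b$ on $\mathbb Z^q$ with $|G((y-y')/h)|\le b(z-z')$ whenever $y$ and $y'$ lie in cubes $z$ and $z'$. This proves the second claim.

For the first, keep the edges of a spanning tree and bound the other factors by $\sup|G|$. Fix the differences of the cube labels along the tree. The remaining sum has the form $\sum_zp_{z+o_1}\cdots p_{z+o_r}$, which is at most $\sum_zp_z^r$ by Hölder's inequality. Summing over the differences contributes $\|b\|_1^{r-1}$. ∎

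**Lemma 2.** *Assume (A1), and let $v=E\|A\|_F^2$. Then $v\le CV$, and*

$$\operatorname{var}\|A\|_F^2+E\,\iota(A)^2\le C(1+M)^3V, \tag{4}$$

$$E\operatorname{tr}A^4\le C(1+M)^4V, \tag{5}$$

$$E\|W-A\|_F^2\le C(1+M)V/n. \tag{6}$$

*Under (A2), also $v\ge cV$.*

*Proof.* Expand each quantity into products of the $g_{ij}$, and group the terms by which indices coincide. By Lemma 1, connected products with exactly $r$ distinct indices contribute at most $C\Sigma_r$. Every nonzero product below has $r\ge3$, and $\Sigma_r\le M^{r-4}V$ for $r\ge4$.

The products in $\|A\|_F^2$, $\sum_i(\sum_jA_{ij}^2)^2$ and $\operatorname{tr}A^4$ are connected, with at most 4, 7 and 8 indices respectively. This bounds $v$, $E\iota(A)^2$ and $E\operatorname{tr}A^4$.

In $\operatorname{var}\|A\|_F^2$, only pairs of terms that share an index contribute. Their products are connected, with at most 7 indices. The products of their expectations sum in absolute value to at most $CV^2/n$, which is at most $C(1+M)^3V$ by (1). This completes (4).

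For (6), put $\bar R_i=\sum_t\sum_{b\ne i}|g_{ti}g_{tb}|$. Then $|R_{ij}|\le\bar R_i$ and $|R'_{ij}|\le\sum_a\bar R_a$. Hence $\|W-A\|_F^2\le Cn^{-1}\sum_i\bar R_i^2$. The last sum consists of connected products with at most 5 indices.

For the lower bound, write

$$v=(n)_4J_4+(n)_3J_3,\qquad J_4=Eg_{31}g_{32}g_{41}g_{42},\qquad J_3=Eg_{31}^2g_{32}^2. \tag{7}$$

Clearly $J_3\ge\beta^4\sum_z\tilde p_z^3$. Let $\mathcal G$ be the operator on $L^2(\mu)$ with kernel $G((y-y')/h)$. Let $\psi_z$ be the normalized indicators of the cells of positive probability. They are orthonormal, so

$$J_4=\|\mathcal G^*\mathcal G\|_{HS}^2\ge\sum_z\|\mathcal G\psi_z\|^4\ge\sum_z\langle\mathcal G\psi_z,\psi_z\rangle^4\ge\beta^4\sum_z\tilde p_z^4. \qquad∎$$

The next lemma is a form of the invariance principle of Rotar' (1979); see also de Jong (1987), O'Neil and Redner (1993), and Nourdin, Peccati, and Reinert (2010). We include a proof for completeness.

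**Lemma 3.** *Let $\tau<\infty$, $E\eta(X)=0$ and $E\eta^2(X)=\varsigma^2<\infty$. Let $B=B_n$ be symmetric with zero diagonal and eigenvalues $\nu_j$, and let $a=a_n\in\mathbb R^n$. Suppose $(B,a)$ is independent of the $X_i$, $\|B\|_F+|a|\le C$, and $\iota(B)+\max_ia_i^2\xrightarrow{P}0$.*

1. *The characteristic functions of $Q(B)$ and $\sum_{l,j}\lambda_l\nu_j(Z_{lj}^2-1)$ differ by $o(1)$ at every point.*
2. *If $\|B\|_{op}\xrightarrow{P}0$ and $2\tau^2\|B\|_F^2+\varsigma^2|a|^2\xrightarrow{P}1$, then $Q(B)+\sum_ia_i\eta(X_i)\xrightarrow{d}N(0,1)$.*

*Proof.* By conditioning and passing to almost surely convergent subsequences, we may take $(B,a)$ nonrandom. Choose centered orthonormal functions $e_l$ with $k=\sum_l\lambda_le_l\otimes e_l$ and $\eta=\sum_lc_le_l$, allowing some $\lambda_l$ to be zero. For independent $Z_l\sim N(0,I_n)$, compare

$$F=Q(B)+\sum_ia_i\eta(X_i)\qquad\text{with}\qquad F^*=\sum_l(\lambda_lZ_l^TBZ_l+c_la^TZ_l).$$

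Truncating both expansions at $l\le m$ gives $L^2$ errors that vanish as $m\to\infty$, uniformly in $n$. The two truncations are the same polynomial in $n$ iid vectors, distributed as $e=(e_1(X),\dots,e_m(X))$ in one case and as $N(0,I_m)$ in the other.

Next approximate $e$ in $L^2$ by a bounded centered vector $\tilde e$. On the Gaussian side, use a Gaussian pair with the same covariance as $(e,\tilde e)$. The resulting $L^2$ errors are again uniformly small.

Now replace the bounded vectors by their Gaussian counterparts one at a time. The polynomial is affine in the $i$th vector. The coefficient of that vector is independent of it and has third absolute moment at most $C(\sum_jB_{ij}^2+a_i^2)^{3/2}$. The first two moments of the exchanged vectors agree. By Taylor's theorem, the characteristic function at $u$ changes in total by at most

$$C|u|^3\sum_i\Big(\sum_jB_{ij}^2+a_i^2\Big)^{3/2}=o(1).$$

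Thus $Ee^{iuF}-Ee^{iuF^*}\to0$.

Diagonalize $B$ and use $\operatorname{tr}B=0$. Then $F^*$ has the law of $\sum_s\{\alpha_s(Z_s^2-1)+\delta_sZ_s\}$, where the $Z_s$ are iid $N(0,1)$ and the $\alpha_s$ are the products $\lambda_l\nu_j$. Taking $a=0$ proves part 1. In part 2, $\max_s|\alpha_s|\to0$. The log characteristic function of the $s$th term is

$$-iu\alpha_s-\tfrac12\log(1-2iu\alpha_s)-\frac{u^2\delta_s^2}{2(1-2iu\alpha_s)}=-\frac{u^2}2(2\alpha_s^2+\delta_s^2)\{1+o(1)\},$$

uniformly in $s$. Finally, $\sum_s(2\alpha_s^2+\delta_s^2)\to1$. ∎

### A.2. Proof of Theorem 1

Let $s_n^2=E\|W\|_F^2$. By (3), the standardized statistic is $Q(W)/(\sqrt2\tau s_n)$. Each step below also applies along subsequences.

**Step 1: the weights when $V\to\infty$.** We show that

$$s_n^2\asymp V,\qquad \|W\|_F/s_n\xrightarrow{P}1,\qquad \iota(W)/s_n^2\xrightarrow{P}0. \tag{8}$$

Suppose first that $\mu$ is atomless. Then $M/n\to0$. Also $(1+M)^3/V\to0$, because $M^4\le V$. Hence (8) follows from (4), (6) and $v\asymp V$.

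Suppose next that $\mu$ has an atom $y_0$, so that $V\asymp n^4$. By (A1), $g_{12}\to G(0)1\{Y_1=Y_2\}$ boundedly. The law of large numbers then gives $W_{12}/n\to w(Y_1,Y_2)$ in $L^2$, where $w$ is the doubly centered version of $G(0)^2\mu\{y\}1\{y=y'\}$. The function $\psi(y)=1\{y=y_0\}-\mu\{y_0\}$ is centered, so

$$E\,w(Y_1,Y_2)\psi(Y_1)\psi(Y_2)=G(0)^2\sum_y\mu\{y\}^3\psi(y)^2>0. \tag{9}$$

Here we used $\mu\{y_0\}<1$. Thus $s_n^2/n^4$ and $\|W\|_F^2/n^4$ both converge to $Ew^2>0$, the latter in probability. Since $|W_{ij}|\le Cn$, we have $\iota(W)\le Cn^3$. This proves (8).

Lemma 3(1), applied to $W/\|W\|_F$, now gives the approximation by $T_n^*$.

**Step 2: sufficiency.** If $\rho\to0$, then $V\to\infty$, and $M/n\to0$ by (1). By (5) and (6),

$$\|W\|_{op}\le(\operatorname{tr}A^4)^{1/4}+\|W-A\|_F=o_P(\sqrt V).$$

Lemma 3(2) and (8) give both normal limits. In this case $\mu$ is atomless, and (A2) was used only through $v\ge cV$.

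If $\rho\not\to0$, pass to a subsequence on which $\rho\ge c$ and $V$ converges in $[0,\infty]$. Steps 3 and 4 cover the possible limits.

**Step 3: $\rho\ge c$ and $V\to\infty$.** We claim that $\|W\|_{op}\ge cs_n$ with probability tending to one. If $\mu$ has an atom, evaluate the quadratic form of $W$ at $(\psi(Y_i))_{i\le n}$. By (9) the value is of order $n^3$, and the vector has squared length at most $n$. This proves the claim in that case.

If $\mu$ is atomless, note that $M\to\infty$ and $M^2\ge c\sqrt V$. Let $\mathcal I$ index the observations in a cell of largest probability. Put $N=|\mathcal I|$ and $e=N^{-1/2}\mathbf 1_{\mathcal I}$. Then $N\ge cM$ with probability tending to one. For the matrix $g=(g_{ij})$ we have $|ge|\ge e^Tge\ge\beta(N-1)$. Therefore

$$e^TAe=|ge|^2-\frac1N\sum_{i\in\mathcal I}\sum_tg_{ti}^2\ge\beta^2(N-1)^2-O_P(M),$$

since the double sum has mean at most $CM^2$ by Lemma 1. Together with (6), this proves the claim.

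Given the data, on $\{W\neq0\}$ the variable $T_n^*$ has mean zero, variance one, a uniformly bounded sixth moment, and fourth moment

$$3+12\tau^{-4}\sum_l\lambda_l^4\sum_j\nu_j^4 .$$

By the claim and uniform integrability, every subsequential limit of $T_n^*$ has mean zero, variance one and fourth moment greater than three. By Step 1, $T_n$ and the standardized statistic have the same subsequential limits. These are nondegenerate and not normal. The convergence of types theorem excludes every other nonrandom affine normalization. This completes part 2.

**Step 4: $V$ has a finite limit.** Now $M$ is bounded. By (6), $s_n^2\asymp V$ and we may replace $Q(W)$ by $Q(A)$. Lemma 1 gives $E|Q(A)|\le CV$. If $V\to0$, the standardized statistic therefore tends to zero in probability.

Suppose that $V$ has a positive limit and that normality holds. Along a further subsequence, $Q(A)\xrightarrow{d}N(0,s^2)$ with $0<s<\infty$. The second moments are bounded, so

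$$\lim_nE\{Q(A)-x\}_+\le s\,e^{-x^2/(2s^2)}\qquad(x>0). \tag{10}$$

We show that the tail is heavier than this.

Let $\zeta$ be the doubly centered version of $\frac14\operatorname{sgn}k$. Then $|\zeta|\le1$ and $\kappa:=E\zeta(X_1,X_2)k_{12}=\frac14E|k_{12}|>0$. Take a nonrandom symmetric matrix $B$ and disjoint pairs $\{i_m,j_m\}$, $m\le r$, and set

$$\Lambda=\prod_{m=1}^r\{1+\operatorname{sgn}(B_{i_mj_m})\,\zeta(X_{i_m},X_{j_m})\}.$$

This is a probability density bounded by $2^r$. It preserves the law of each $X_i$, and it keeps $X_i$ and $X_j$ independent unless they form a chosen pair. Hence $E\Lambda Q(B)=2\kappa\sum_m|B_{i_mj_m}|$, and

$$E\{Q(B)-x\}_+\ge2^{-r}\Big(2\kappa\sum_m|B_{i_mj_m}|-x\Big). \tag{11}$$

It remains to find $r$ disjoint pairs with large entries of $A$. Because $G$ may change sign, we use a resampling argument. Fix $r$, and form $r$ disjoint groups of indices, each with two halves of size $\lfloor n/(2r)\rfloor$. Let $(Y'_t)$ be an independent copy of $(Y_t)$. Take $i\ne j$ in the first half of a group and $t$ in its second half. Call $(i,j,t)$ *good* if $Y_i,Y_j,Y_t$ share a cell and

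$$\big|G((Y_t'-Y_i)/h)\,G((Y_t'-Y_j)/h)\big|\le\beta^2/2 .$$

By Lemma 1, this inequality fails with probability $O(1/n)$, uniformly in $Y_i,Y_j,Y_t$. Also $\Sigma_3\ge V/(1+M)\ge c$. For large $n$, the number $N$ of good triples in one group therefore satisfies

$$EN\ge cr^{-3},\qquad EN^2\le C(\Sigma_3^2+\Sigma_3+\Sigma_4+\Sigma_5)\le C,$$

with constants free of $r$. Thus $P(N>0)\ge cr^{-6}$. The groups are independent, so with probability at least $(cr^{-6})^r$ every group $m$ contains a good triple $(i_m,j_m,t_m)$. Choose these triples as a function of $(Y_t,Y'_t)_{t\le n}$.

For each index $t$ in a second half, toss a fair coin to decide whether $Y_t$ is replaced by $Y_t'$. The resulting matrix $\tilde A$ has the same law as $A$. Switching the coin of $t_m$ changes $\tilde A_{i_mj_m}$ by at least $\beta^2/2$. So the average of $|\tilde A_{i_mj_m}|$ over the coins is at least $\beta^2/4$. Apply (11) conditionally, with $x=\kappa\beta^2r/4$, and average. This gives

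$$\liminf_nE\{Q(A)-x\}_+\ge(cr^{-6}/2)^r\,\kappa\beta^2r/4 .$$

For large $r$ the right side is at least $e^{-Cr\log r}$, whereas (10) gives the upper bound $Ce^{-cr^2}$. This contradiction completes part 1. ∎

### A.3. Proof of Theorem 2

**Part 1.** A change of variables in (7) gives

$$\frac{J_4}{h^{3q}}=\int G(w)G(w-x)G(u)G(u-x)\Big\{\int f(y)f(y+hx)f(y+hw)f(y+hu)\,dy\Big\}dx\,dw\,du .$$

The inner integral is at most $\int f^4$. It converges to $\int f^4$ because translation is continuous in $L^4$. Since $G$ is bounded and integrable, dominated convergence gives $J_4/h^{3q}\to\kappa_4$. In the same way $J_3/h^{2q}\to\kappa_3$, using $f\in L^1\cap L^4\subset L^3$. Both limits are positive; for $\kappa_4$, note that $\int G(w)G(w-x)\,dw$ is continuous in $x$ and positive at zero. Hence

$$v\sim\kappa_4n^4h^{3q}+\kappa_3n^3h^{2q}.$$

By Jensen's inequality, $p_z^r$ is at most $h^{(r-1)q}$ times the integral of $f^r$ over cube $z$. This gives $V\le Cv$. It also gives $M^4=o(n^4h^{3q})$, by absolute continuity of the integral of $f^4$. By (1), $\rho\to0$. Step 2 above now applies without (A2), and $s_n^2\sim v$ by (6). Identity (3) yields the stated normalization.

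**Part 2.** Sufficiency follows from part 1. For necessity we randomize signs, in the spirit of Giné and Zinn (1994). Suppose $Q(W)/b_n=O_P(1)$, where $b_n^2=n^4h^{3q}$. Statement (8) holds because $V\to\infty$, and it does not involve $X$.

Represent $X_i$ as $X_i^{\epsilon_i}$, where the $X_i^\pm$ are iid copies of $X$ and the $\epsilon_i$ are independent fair signs. Given everything except the signs, $Q(W)$ is a polynomial of degree at most two in them. For $i<j$, the coefficient of $\epsilon_i\epsilon_j$ is $W_{ij}\Delta_{ij}/2$, where

$$\Delta_{ij}=k(X_i^+,X_j^+)-k(X_i^+,X_j^-)-k(X_i^-,X_j^+)+k(X_i^-,X_j^-)$$

has the law of $d_{1234}$. Thus $E_\epsilon Q(W)^2\ge\frac18\sum_{i\ne j}W_{ij}^2\Delta_{ij}^2$.

Bonami's inequality states that $EF^4\le81(EF^2)^2$ for every polynomial $F$ of degree at most two in independent fair signs (O'Donnell 2014, Chapter 9). The Paley–Zygmund inequality then gives $P_\epsilon\{Q(W)^2\ge\frac12E_\epsilon Q(W)^2\}\ge1/324$. Consequently

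$$\sum_{i\ne j}W_{ij}^2\Delta_{ij}^2=O_P(b_n^2).$$

For fixed $R$, the variance of $\sum_{i\ne j}W_{ij}^2\min(\Delta_{ij}^2,R)$ given the $Y_i$ is at most $CR^2\iota(W)\|W\|_F^2$. By (8), this sum divided by $s_n^2$ converges in probability to $E\min(d_{1234}^2,R)$. So there is a constant $C_0$, free of $R$, such that

$$E\min(d_{1234}^2,R)\cdot\limsup_n\frac{V}{n^4h^{3q}}\le C_0 . \tag{12}$$

The second factor is positive by (1), so $Ed_{1234}^2<\infty$. Since $k_{12}=E(d_{1234}\mid X_1,X_2)$, we obtain $\tau<\infty$.

The first factor in (12) is positive because $\tau>0$, so $V=O(n^4h^{3q})$. Together with $\Sigma_3\ge cn^3h^{2q}$, this gives $\liminf nh^q>0$. It also shows that the histograms with height $p_zh^{-q}$ on cube $z$ are bounded in $L^4$. As measures they converge weakly to $\mu$. Any weak $L^4$ limit point is therefore a density of $\mu$. ∎

### A.4. Proof of Theorem 3

Let $z(i)$ be the label of the cell containing $Y_i$, and let $N_z$ be the cell counts. By (A1), there is a summable even function $b$ with $G((Y_t-Y_i)/h)\le b(z(t)-z(i))$. Put $N_z^+=\sum_ib(z-z(i))$. When $z(t)=z$, the denominator of $S_{ti}$ lies between $\beta N_z$ and $N_z^+$. Hence

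$$\sum_{t:\,z(t)=z}S_{ti}\le b(z-z(i))/\beta. \tag{13}$$

The rows of $S$ sum to one, and by (13) its columns sum to at most $\|b\|_1/\beta$. So $\|S\|_{op}$, $\gamma_n$ and $\|D\|_{op}$ are bounded by constants. The same holds for $\max_i|D_{ii}|$ and for $\|D^\circ\|_{op}$, where $D^\circ$ is the off-diagonal part of $D$.

Write $\xi_i=K(\cdot,X_i)-EK(\cdot,X)$, $\eta(X_i)=\|\xi_i\|^2-E\|\xi_1\|^2$ and $\varsigma^2=E\eta^2(X)$. Because $D\mathbf 1=0$ and $\operatorname{tr}D=0$, the numerator of $\widetilde T_n$ equals

$$Q(D^\circ)+\sum_iD_{ii}\eta(X_i). \tag{14}$$

Up to a common additive term, the numbers defining $\hat\varsigma$ are $\eta(X_i)-2\langle\xi_i,\bar\xi\rangle$. Thus $\hat\varsigma\xrightarrow{P}\varsigma$, and $\hat\varsigma^2=O_P(1/n)$ if $\varsigma=0$.

**Infinite support.** We first prove $\|D^\circ\|_F\xrightarrow{P}\infty$. The matrix $D-S^TS+\gamma_nI$ has rank at most three and bounded operator norm. It therefore suffices to prove $\sum_{i\ne j}(S^TS)_{ij}^2\xrightarrow{P}\infty$.

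Take a closed ball $O$ with $\mu(O)>0$, and a strictly larger concentric ball $O'$ with $\mu(O')\le2\mu(O)$. Let $\mathcal C$ be the set of cells meeting $O$. Each observation in $O'$ contributes at most $\|b\|_1$ to $\sum_{z\in\mathcal C}N_z^+$. Each observation outside $O'$ contributes at most a tail sum of $b$ that vanishes as $h\to0$. So, with probability tending to one,

$$\sum_{z\in\mathcal C}N_z\ge n\mu(O)/2,\qquad\sum_{z\in\mathcal C}N_z^+\le3\|b\|_1n\mu(O).$$

The cells of $\mathcal C$ with $N_z<N_z^+/(12\|b\|_1)$ then hold at most $n\mu(O)/4$ observations. Those with $N_z\le1$ hold at most $|\mathcal C|=O_P(h^{-q})=o_P(n)$. Hence some cell of $\mathcal C$ has $N_z\ge2$ and $N_z\ge N_z^+/(12\|b\|_1)$. The pairs in that cell contribute to $\sum_{i\ne j}(S^TS)_{ij}^2$ at least

$$N_z(N_z-1)\left\{\frac{N_z\beta^2}{(N_z^+)^2}\right\}^2\ge\frac12\left(\frac{\beta}{12\|b\|_1}\right)^4 .$$

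This bound does not depend on $O$. An infinite support provides any finite number of disjoint such balls, and for small $h$ they meet different cells. This proves the divergence.

Divide (14) by $\sigma_n=(2\tau^2\|D^\circ\|_F^2+\varsigma^2\sum_iD_{ii}^2)^{1/2}$. Lemma 3(2), with $a=0$ if $\varsigma=0$, gives the limit $N(0,1)$. The denominator of $\widetilde T_n$ is $\sigma_n\{1+o_P(1)\}$. When $\varsigma=0$, this uses $\hat\varsigma^2\sum_iD_{ii}^2=O_P(1)$.

**Finite support.** If $L=1$, then $D=0$ and $\widetilde T_n=0$. Let $L\ge2$, and let $P$ be the projection that averages within groups of equal $Y_i$. The group sizes are of order $n$ and $G$ vanishes at infinity, so $\max_{t,i}|S_{ti}-P_{ti}|=o_P(1/n)$.

The matrix $\Pi=P-n^{-1}\mathbf 1\mathbf 1^T$ is a projection of rank $L-1$ whose entries are uniformly $O_P(1/n)$. Since $\gamma_n=O_P(1/n)$, the quantities $\|D^\circ-\Pi\|_F$, $\iota(D^\circ)$ and $\sum_iD_{ii}^2$ all tend to zero in probability. By Lemma 3(1), we may replace (14) by $\sum_l\lambda_lZ_l^TD^\circ Z_l$. Its conditional $L^2$ distance from $\sum_l\lambda_l(Z_l^T\Pi Z_l-L+1)$ is $\sqrt2\tau\|D^\circ-\Pi\|_F$. This gives the stated limit, which is not normal because its fourth cumulant is positive.

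**Consistency.** Write $\xi_i=\theta(Y_i)+\varepsilon_i$ with $\theta(y)=E(\xi_1\mid Y_1=y)$. Then $\mathcal H_K^2(X|Y)=E\|\theta(Y)\|^2$. For an $n$-tuple $x$ in the Hilbert space, let $|x|_n^2=n^{-1}\sum_i\|x_i\|^2$, and identify a function of $y$ with its values at the $Y_i$. We have $\Gamma_n=|S\xi-\mathbf 1\bar\xi|_n^2$ and $\bar\xi\xrightarrow{P}0$. It suffices to show that $|S\varepsilon|_n$ and $|S\theta-\theta|_n$ are $o_P(1)$.

Since $\sum_iS_{ti}^2\le C/N_{z(t)}$, the trace of $S^TS$ is at most $C$ times the number of occupied cells. For every $R$, that number is at most $O_P(h^{-q})+\#\{i:|Y_i|>R\}$. Hence $\operatorname{tr}(S^TS)=o_P(n)$. Now

$$E(|S\varepsilon|_n^2\mid Y_1,\dots,Y_n)=\frac1n\sum_i(S^TS)_{ii}\,E(\|\varepsilon_i\|^2\mid Y_i).$$

Truncating the integrable last factor and using $(S^TS)_{ii}\le C$ shows that this is $o_P(1)$.

For a bounded Lipschitz function $\theta_0$ and any $\delta>0$, Jensen's inequality and (13) give

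$$|S\theta_0-\theta_0|_n^2\le C\delta^2+C\sum_{|z|_\infty\ge\ell\delta/h-1}b(z).$$

Thus $|S\theta_0-\theta_0|_n\xrightarrow{P}0$. Such functions are dense in the Hilbert-valued space $L^2(\mu)$, and $\|S\|_{op}\le C$, so the same holds for $\theta$.

Finally, $\gamma_n=o_P(1)$, so the numerator of $\widetilde T_n$ is $n\mathcal H_K^2(X|Y)+o_P(n)$. The denominator is $O_P(\sqrt n)$. If $\mathcal H_K^2(X|Y)>0$, then $Y$ is not constant. The bounds on $D^\circ$ above, which involve only the $Y_i$, then make the denominator positive with probability tending to one. Hence $\widetilde T_n\xrightarrow{P}\infty$. ∎

### A.5. Proof of Theorem 4

Here $U_n=Q(g)$. The counting in Lemma 2, together with (A2), gives $E\|g\|_F^2\asymp\Sigma_2$ and

$$\operatorname{var}\|g\|_F^2+E\,\iota(g)^2\le C(1+M)\Sigma_2,\qquad E\operatorname{tr}g^4\le C(1+M)^2\Sigma_2 .$$

Since $M^2\le\Sigma_2$, statement (8) holds with $(g,\Sigma_2)$ in place of $(W,V)$ whenever $\Sigma_2\to\infty$. The trace bound and Lemma 3(2) prove sufficiency.

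For necessity, pass to a subsequence on which $(1+M)^2\ge c\Sigma_2$ and $\Sigma_2$ converges in $[0,\infty]$.

- If $\Sigma_2\to\infty$, the inequality $e^Tge\ge\beta(N-1)$ of Step 3 gives $\|g\|_{op}\ge c\sqrt{\Sigma_2}$ with probability tending to one. The fourth-moment argument there excludes normality.
- If $\Sigma_2\to0$, then $E|U_n|\le C\Sigma_2=o(\sqrt{\operatorname{var}U_n})$.
- If the limit is finite and positive, form $r$ disjoint groups of $\lfloor n/r\rfloor$ indices. The number $N$ of pairs in one group that share a cell has $EN\ge cr^{-2}$ and $EN^2\le C$. With probability at least $(cr^{-4})^r$, every group therefore has a pair with $g_{ij}\ge\beta$. Inequality (11) with $x=\kappa\beta r$ then contradicts the Gaussian tail bound (10) for $U_n$ when $r$ is large. ∎
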